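\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Reach of Two-Parameter Degree Heuristics\\ on Random 3-SAT Is at Most 3.84}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajiaghayi and Sorkin satisfy random 3-SAT formulas up to density 3.52 by setting variables, without backtracking, according to their total numbers of positive and negative appearances and the unit clauses. We prove that from density 3.84 onward every such heuristic leaves a linear number of clauses unsatisfied, except with exponentially small probability. This holds for every selection rule, even with unlimited time and memory.
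\end{abstract}

\section{Introduction}

Let $F(n,m)$ be a formula of $m$ independent, uniformly random clauses, each on three distinct variables out of $n$. Its density is $m/n$. Achlioptas and Vorobyev~\cite{AV} recently located the density at which such formulas stop being satisfiable: it is $4.2667\ldots$. How close to this threshold an efficient algorithm can find a satisfying assignment is a separate question.

The classical answers come from greedy algorithms. The pure-literal rule works up to density 1.63~\cite{BFU}, the shortest-clause rule up to 3.003~\cite{FS}, and the myopic algorithms of Achlioptas and Sorkin up to 3.26~\cite{AS}. Further progress came from the \emph{degree} of a literal, its number of appearances in the reduced formula. Kaporis, Kirousis and Lalas~\cite{KKL} reached 3.42 by satisfying a literal of largest degree. Using also the degree of the complement, they~\cite{KKL} and Hajiaghayi and Sorkin~\cite{HS} independently reached 3.52, in both cases by solving differential equations numerically. Hajiaghayi and Sorkin call this a 2-parameter heuristic. They tried four selection rules, obtaining 3.42, 3.44, 3.50 and 3.52. They asked for the best rule, and suggested that it might improve the bound significantly.

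Less is known about what whole classes of algorithms cannot do. The closest result to ours is that of~\cite{AS}, where the bound 3.26 comes from optimizing over a class of myopic rules. Those rules cannot select a variable by its degrees. Altarelli~\cite{Alt} discusses limits on ``Poissonian'' heuristics, whereas selection by degree destroys the Poisson degree distribution. Bresler and Huang~\cite{BH} prove a barrier for low-degree polynomial algorithms on random $k$-SAT, but for large $k$. For 2-parameter heuristics on 3-SAT we know of no earlier upper bound below the satisfiability threshold itself.

\section{Result, significance, and open problems}

A \emph{degree heuristic} sets the variables one at a time, irrevocably. It sees the total degree of every literal, the length of every clause, and the contents of the unit and satisfied clauses. It remembers everything and may compute without limit. The precise definition is in Section~\ref{sec:alg}.

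\begin{theorem}\label{thm}
There are $\varepsilon>0$ and $n_0$ such that, for all $n\geq n_0$ and $m\geq 3.84\,n$, every degree heuristic leaves at least $\varepsilon n$ clauses of $F(n,m)$ unsatisfied with probability at least $1-e^{-\varepsilon n}$.
\end{theorem}

Thus no choice of rule in the algorithm of~\cite{HS} covers even half the distance from 3.52 to the threshold. The whole class also stops short of 3.86, where the solutions are predicted to break into clusters~\cite{MRS}.

The failure is robust in two ways. By the union bound, $e^{\varepsilon n/2}$ runs that share no information will all fail with high probability. Also, for small $\delta>0$, with high probability every set of $\delta n$ variables meets fewer than $\varepsilon n$ clauses. So at a fixed density of at least 3.84 it does not help to hand the last $\delta n$ variables to another algorithm, as the analysis in~\cite{HS} does.

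The difficulty is that a selection rule steers infinitely many differential equations, one for each pair of degrees. We show that, whatever the rule, the array of degrees equals a product of Poisson distributions minus a nonnegative ``deficit'' left by the free moves. The size of the deficit obeys one scalar equation. Since the deficit must fit under the Poisson array, we can bound its effect on unit-clause propagation. What remains is two linear differential inequalities on five intervals, and the numbers can be checked with a pocket calculator.

Several ingredients are borrowed. The card game below adapts the one in Achlioptas's survey~\cite{Ach}. The expected one-step changes are essentially those in~\cite{HS}, credited there to Frieze and Sorkin. The passage to the limit is a compactness form of the differential equation method~\cite{Wor}. Comparison with a process in which appearances die independently is in the spirit of Janson and Luczak~\cite{JL}, and knapsack arguments were used to optimize heuristics in~\cite{AS}.

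We do not expect 3.84 to be tight, and the best rule remains unknown. The theorem does not cover backtracking, or rules that read a literal from a chosen 2-clause, as those of~\cite{FS,AS} do. Nor does it cover the 4-parameter heuristics proposed in~\cite{HS}, which count appearances in 2-clauses and 3-clauses separately. Bounds for these classes would be interesting.

\section{Algorithms}\label{sec:alg}

Write the $3m$ appearances of literals on cards, and lay the cards face down, three to a clause, in random order within each clause.

{\small
\begin{tabbing}
123\=123\=123\=\kill
{\bf The degree game}\\
1\> the player is told the number of appearances of every literal\\
2\> {\bf repeat} $n$ times\\
3\>\> the player names an unset variable and gives it a value\\
4\>\> all cards of that variable are turned face up\\
5\>\> every clause with a true literal, or with just one face-down card,\\
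 \>\>\> is turned entirely face up
\end{tabbing}}

A degree heuristic is any strategy for this game, deterministic or randomized. From the face-up cards the player can work out the degrees, the clause lengths and the unit clauses of the reduced formula. So Algorithm~A of~\cite{HS} is a degree heuristic under any rule that uses this information to choose variables and values. We do not require unit clauses to be satisfied promptly, so the version in~\cite{HS} that sets variables in batches is included too.

\section{Analysis}

Put $c=3.84$ and $\lambda=3c/2=5.76$. For an array $N$ indexed by integers $a,b\geq0$, write $\ip{N}{\varphi}=\sum_{a,b}N_{ab}\,\varphi(a,b)$, and let $N^{\top}$ be its transpose. Let
\[
P_\mu(a,b)=e^{-2\mu}\frac{\mu^{a+b}}{a!\,b!}.
\]
In this section we turn a counterexample to the theorem into a solution of a deterministic system. In the next we show that there is no such solution.

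\begin{proposition}\label{prop}
If Theorem~\ref{thm} is false, there are nonnegative Lipschitz functions $A$, $B$, $m_2$, $m_3$, $N_{ab}$, $\Phi_{ab}$ on an interval $[0,T]$ with the following properties.
\begin{enumerate}
\item[(i)] $A$, $B$ and the $\Phi_{ab}$ start at $0$ and are nondecreasing. Also $m_2(0)=0$, $m_3(0)=c$ and $N(0)=2P_\lambda$.
\item[(ii)] $L=2m_2+3m_3$ is positive on $[0,T)$ and zero at $T$, and $\ip Na\leq L$. No tail sum $\sum_{a+b\geq K}N_{ab}$ exceeds its initial value.
\item[(iii)] On $[0,T)$, with $d\kappa=(2m_2+6m_3)\,dA/L^2$ and $dh=2m_2\,dB/L^2$,
\begin{align}
dm_3&=-\frac{3m_3}{L}(dA+dB),\qquad
dm_2=-\frac{2m_2}{L}(dA+dB)+\frac{3m_3}{L}\,dB,\label{eq:m}\\
dN_{ab}&=\bigl[(a+1)N_{a+1,b}+(b+1)N_{a,b+1}\bigr]d\kappa\notag\\
&\qquad-(a+b)N_{ab}\,(d\kappa+dh)-d\Phi_{ab}-d\Phi_{ba},\label{eq:N}\\
dB&=\ip{d\Phi}{b}+\ip{N}{ab}\,dh.\label{eq:B}
\end{align}
\end{enumerate}
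\end{proposition}

\begin{proof}
\emph{Reductions.} It suffices to prove the theorem for deterministic heuristics and $m=\lceil cn\rceil$. Indeed, once its random bits and all later clauses are fixed, a heuristic becomes a deterministic degree heuristic for the first $\lceil cn\rceil$ clauses. It also suffices to treat cards bearing independent uniform literals, extending the strategy arbitrarily to such formulas. With probability bounded away from zero no clause then repeats a variable, and on that event the formula is distributed as $F(n,m)$.

So suppose that, in this model, for every $i$ there are $n=n_i\geq i$ and a heuristic that leaves fewer than $n/i$ clauses unsatisfied with probability greater than $e^{-n/i}$.

\emph{Steps.} Give each literal one \emph{copy} for each of its appearances. Given the degrees, the formula is a uniformly random bijection between copies and cards. A copy is \emph{live} while its card is face down.

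We divide each move into steps. The first only records the variable and its value. Then, while the variable has a live copy, a step takes the first such copy and turns up its card. The step is \emph{true} or \emph{false} according to the value of this copy.
\begin{itemize}
\item In a true step, the other face-down cards of the clause are turned up. We say that their copies are \emph{erased}.
\item In a false step, if the clause has exactly one other face-down card, that card is turned up. We say that its copy is \emph{hit}.
\end{itemize}
This reproduces the game in at most $n+3m$ steps. Between steps each clause has 0, 2 or 3 face-down cards. Let $m_2$ and $m_3$ count the clauses with 2 and with 3, and let $L=2m_2+3m_3$. Given the history, the bijection between the $L$ live copies and the face-down cards is uniform. So the card found in a step is uniform among the face-down cards. Any other given live copy is erased in a true step, or hit in a false step, with respective probabilities
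\begin{equation}\label{eq:haz}
\frac{2m_2+6m_3}{L(L-1)}\qquad\text{and}\qquad\frac{2m_2}{L(L-1)}.
\end{equation}

Let $A$ and $B$ count the true and false steps. Call an unset variable \emph{fresh} if none of its copies has been hit. A literal of a fresh variable has \emph{type} $(a,b)$ if it has $a$ live copies and its complement has $b$. Let $N_{ab}$ count these literals. A move that sets a fresh variable is \emph{free}, and $\Phi_{ab}$ counts the free moves so far that made a literal of type $(a,b)$ true.

If an unset variable is not fresh, the literal of its first hit copy is \emph{required}, and the live copies of the complementary literal are \emph{opposed}. Let $Q$ be the current number of opposed copies, and let $H$ be the number that have ever been opposed.

\emph{Typical runs.} Consider the following countable list of counters:
\begin{itemize}
\item $m_2$ and $m_3$;
\item the numbers of erasures and of hits suffered by the literals of each type, by opposed copies, and by copies of the variable currently being set;
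\item the number of steps that erase two copies of one variable.
\end{itemize}
Each changes by at most 2 in a step. Fix $\eta>0$. By Azuma's inequality, each counter's change stays within $\eta n$ of the sum of its conditional expected changes, except with probability $e^{-\Omega(n)}$, uniformly over heuristics. By the bounded differences inequality, the same probability bound holds for the event that $N_{ab}(0)$ differs from $2nP_\lambda(a,b)$ by more than $\eta n$. Any finite number of these exceptions have total probability below $e^{-n_i/i}$ when $i$ is large. By diagonalization we can therefore fix a sequence of \emph{individual runs}, with $n\to\infty$, in which $o(n)$ clauses end unsatisfied and each of these deviations is $o(n)$.

Initially $\ip Na/n=3m/n\to2\lambda=\ip{2P_\lambda}{a}$. So the initial degrees are uniformly integrable along the sequence. In particular, any $o(n)$ variables have $o(n)$ copies altogether, and the maximum degree is $o(n)$. Hence, while $L/n$ is bounded away from zero, only $o(n)$ steps erase two copies of one variable, or erase or hit a copy of the variable being set.

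\emph{The limit.} Divide all counts and the step number by $n$, and keep the counts constant after the run ends. By the Arzel\`a--Ascoli theorem, along a subsequence all the counts with bounded increments converge uniformly to Lipschitz functions. Uniform integrability lets us pass to the limit term by term in $\ip{\Phi}{b}$, and in $H$, which is the sum over types of $b$ times the number of hits on type $(a,b)$. It also lets us assume that $Q$ converges uniformly to a continuous function, because $\eta n$ steps affect only $O(\eta n)$ variables. We use the same letters for the limits.

At the end of a run $L=0$; let $T$ be the first zero of the limit. Properties (i) and (ii) are inherited from the runs. Equations \eqref{eq:m} and \eqref{eq:N} are the limits of the expected changes, by \eqref{eq:haz}. In the same way, $dH=\ip N{ab}\,dh$, and opposed copies are erased at rate $Q\,d\kappa$ and hit at rate $Q\,dh$.

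It remains to prove \eqref{eq:B}. Call a variable \emph{bad} if one of its copies is hit while the variable is unset, and that copy ends up false. The clause of that copy ends unsatisfied, and a clause produces at most one hit. So there are $o(n)$ bad variables, with $o(n)$ copies. A variable is bad if it is set against its required literal, or if one of its opposed copies is hit. In particular $\int Q\,dh=0$ in the limit.

Suppose that $Q(t)>0$ for some $t<T$, and let $s$ be the last zero of $Q$ before $t$. Then $h$ is constant on $[s,t]$, so $Q(t)\leq H(t)-H(s)=0$, a contradiction. Thus $Q=0$ on $[0,T)$, and only $o(n)$ opposed copies are erased by any time before $T$. Apart from $o(n)$ exceptions, then, the false steps are accounted for exactly by the false copies of free moves and the copies that have been opposed. This gives $B=\ip\Phi b+H$, which is \eqref{eq:B}.
\end{proof}

\section{Differential Equations}

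Fix functions as in Proposition~\ref{prop}. All times below are less than $T$.

\subsection*{The Poisson array and the deficit}

By \eqref{eq:m}, $m_3>0$ on $[0,T)$. Define $x>0$ and $y\geq0$ by $m_3=cx^3$ and $m_2=\lambda x^2y$, and put
\[
\mu=\lambda x(x+y),\qquad \sigma=\lambda y^2/2,\qquad Z=e^{-\sigma}.
\]
Then $L=2x\mu$, and initially $x=1$, $y=0$ and $\mu=\lambda$. Substituting in \eqref{eq:m} and in the definitions of $\kappa$ and $h$ gives
\begin{equation}\label{eq:change}
dx=-\frac{dA+dB}{2\mu},\qquad dy=\frac{dB}{\mu},\qquad dh=\frac{d\sigma}{2\mu},\qquad d\mu=-\mu\,(d\kappa+dh).
\end{equation}
So $y$ is nondecreasing and $\mu$ is nonincreasing.

Without its $\Phi$ terms, \eqref{eq:N} describes a process in which the copies of a variable are independently erased at rate $d\kappa$ and hit at rate $dh$, and the variable disappears at its first hit. By \eqref{eq:change}, a copy that is live at time $s$ is still live at time $t$ with probability $\mu(t)/\mu(s)$. It escapes being hit during $[s,t]$ with probability
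\[
\theta_{s,t}=1-\int_s^t\frac{\mu(u)}{\mu(s)}\,dh(u)=1-\frac{\sigma(t)-\sigma(s)}{2\mu(s)}.
\]
Let $K_{s,t}$ be the substochastic transition matrix of this process on types. The \emph{deficit} is
\[
R(t)=\int_0^t d\Phi(s)\,K_{s,t}.
\]
It records what would have become of the literals chosen in free moves had they been left unset.

By Poisson splitting, $P_\lambda K_{0,t}=Z P_\mu$, with $Z$ and $\mu$ taken at time $t$. Variation of constants in \eqref{eq:N} therefore gives
\begin{equation}\label{eq:dec}
N=2ZP_\mu-R-R^{\top},\qquad\text{and hence}\qquad 0\leq R\leq 2ZP_\mu .
\end{equation}
(To justify this for the infinite system, differentiate an entry of $N(s)K_{s,t}$ in $s$, summing only over $a+b<K$. The boundary term is at most $K\sum_{a+b=K}N_{ab}\,d\kappa$, which tends to zero uniformly by (ii).)

Write $(a)_i$ for the falling factorial. A unit of mass of type $(a,b)$, added to the deficit at time $s$, contributes
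\begin{equation}\label{eq:mom}
\frac{(a)_i(b)_l}{\mu(s)^{i+l}}\;\theta_{s,t}^{\,a+b-i-l}
\qquad\text{to}\qquad\frac{\ip{R(t)}{(a)_i(b)_l}}{\mu(t)^{i+l}},
\end{equation}
since $i+l$ chosen copies must stay live and the others must not be hit. Define
\[
v=\frac{\ip Rb}{\mu},\qquad r=\frac{\ip R{ab}}{\mu^2},\qquad U(t)=\int_0^t\frac{\ip{d\Phi}{b}}{\mu}.
\]
By \eqref{eq:dec}, $\ip N{ab}=2\mu^2(Z-r)$. So \eqref{eq:B} becomes
\begin{equation}\label{eq:U}
0\leq dU=dy-(Z-r)\,d\sigma=\bigl(1-\lambda y(Z-r)\bigr)\,dy .
\end{equation}
Here $\lambda y(Z-r)$ is the mean number of new unit clauses created by satisfying one. We shall show that it exceeds 1 while $y$ is still increasing, contradicting \eqref{eq:U}.

We need two more relations. By \eqref{eq:mom} and Tonelli's theorem, $dv=dU-\ip R{b(a+b-1)}\,d\sigma/(2\mu^2)$. With \eqref{eq:U}, this gives
\begin{equation}\label{eq:v}
dv=dy-Z\,d\sigma+\frac{\ip R{b(a-b+1)}}{2\mu^2}\,d\sigma .
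\end{equation}
(The last term is a weighted discrepancy between the two degrees, the quantity favored by the best rule in~\cite{HS}.) Also, $\ip Na\leq L=2x\mu$ and \eqref{eq:dec} give
\begin{equation}\label{eq:x}
x\geq Z-\frac32\,v-\frac{\ip R{a-2b}}{2\mu}.
\end{equation}

\subsection*{Thinning and the knapsack bound}

We will know only a lower bound $\mu'$ on $\mu$. Let $R'$ be obtained from $R$ by keeping each copy independently with probability $\mu'/\mu$; we call this \emph{thinning to $\mu'$}. Then $R'\leq2ZP_{\mu'}$. By the binomial theorem, for $0\leq\Delta\leq2\mu'$ the quantity
\begin{equation}\label{eq:thin}
\mu^{-i-l}\,\bigl\langle R,\ (a)_i(b)_l\,\bigl(1-\tfrac{\Delta}{2\mu}\bigr)^{a+b-i-l}\bigr\rangle
\end{equation}
is unchanged when $(R,\mu)$ is replaced by $(R',\mu')$. Taking $\Delta=0$ shows that $v$, $r$ and the last terms of \eqref{eq:v} and \eqref{eq:x} are unchanged.

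Let $X,Y$ be independent Poisson variables of mean $\mu'$. Since $bP_{\mu'}(a,b)=\mu'P_{\mu'}(a,b-1)$, for any function $\psi$ of polynomial growth and any $\nu\geq0$ we have
\begin{equation}\label{eq:knap}
\frac{\ip{R'}{b\,\psi(a,b-1)}}{\mu'}\leq\nu v+2Z\,\E\bigl(\psi(X,Y)-\nu\bigr)^+ .
\end{equation}

\subsection*{The constants}

The argument uses the following table, with $y_0=v_0=0$. Write $\sigma_j$ and $Z_j$ for the values of $\sigma$ and $Z$ at $y=y_j$, and put $\alpha_j=k_j/(2\mu_j)$.
\[
\begin{array}{c|ccccccc|cc}
j&y_j&\mu_j&k_j&g_j&d_j&v_j&x_j&\tau_j&W_j\\\hline
1&.175&3&4&.1400&.0175&.0966&.642&&.7500\\
2&.240&2.5&4&.1728&.0134&.1003&.550&2.51&.7123\\
3&.300&2&3&.2194&.0286&.0939&.461&2.77&.6947\\
4&.360&1.5&3&.2900&.0198&.0825&.365&3.19&.6918\\
5&.390&1&2&.4069&.0476&.0766&.267&4.00&.6959
\end{array}
\]
On $[y_{j-1},y_j]$ define functions $\bar v_j(y)$, and $\bar W_j(y)$ for $j\geq2$, by the linear equations
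\begin{align*}
\bar v_j'&=1+\lambda y\bigl(\alpha_j\bar v_j-(1-d_j)Z\bigr),&\bar v_j(y_{j-1})&=v_{j-1},\\
\bar W_j'&=\lambda y\,(.068+\tau_j\bar W_j)-\tau_j/Z,&\bar W_j(y_{j-1})&=W_{j-1}.
\end{align*}
The table has four properties, which we verify at the end of the section.
\begin{enumerate}
\item[(C1)] For independent Poisson $X,Y$ of mean $\mu_j$, we have $\E(X-2Y)^+\leq\mu_jg_j$ and $\E(X-Y-k_j)^+\leq\mu_jd_j$.
\item[(C2)] $\bar v_j(y_j)\leq v_j$, \ $(1-g_j)Z_j-\frac32v_j\geq x_j$, \ and $\lambda x_j(x_j+y_j)>\mu_j$.
\item[(C3)] For $j\geq2$ we have $2+1/\mu_j\leq\tau_j$, and for all integers $a\geq0$,
\[
\frac a{\mu_j}\leq\tau_j+\frac{3Z_j}{2Z_1}\binom a5\mu_j^{-5}.
\]
\item[(C4)] $\bar W_j(y_j)\geq W_j$ for $j\geq2$, and $\lambda y_5Z_5W_5>1$.
\end{enumerate}

\subsection*{The degrees stay large}

\begin{lemma}\label{lem:mu}
For $j=1,\dots,5$, the function $y$ first reaches $y_j$ at a time $t_j<T$. Moreover $\mu>\mu_j$ on $[0,t_j]$, and $v(t_j)\leq v_j$.
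\end{lemma}

\begin{proof}
Put $\bar x_j(y)=(1-g_j)Z-\frac32\bar v_j(y)$. We first check that on $[y_{j-1},y_j]$,
\begin{equation}\label{eq:slope}
\bar x_j'=-\tfrac32+\lambda yZ\bigl(\tfrac12+g_j-\tfrac32d_j\bigr)-\tfrac32\alpha_j\lambda y\,\bar v_j\leq-\tfrac12 .
\end{equation}
Always $\lambda yZ\leq\sqrt{\lambda/e}<1.456$. For $j\leq3$, comparison of derivatives gives $\bar v_j\geq y-\sigma\geq0$, and $\frac12+g_j-\frac32d_j\leq.6765$; this proves \eqref{eq:slope}. For $j=4,5$ we have $\alpha_j=1$, and $\bar v_j'>-.34$ as long as $\bar v_j\geq.07$. Since $v_{j-1}-.34(y_j-y_{j-1})>.07$, it follows that $\bar v_j\geq.07$ throughout. Using this and $y\geq y_{j-1}$, we get $\bar x_4'<-.57$ and $\bar x_5'<-.501$.

Now argue by induction on $j$, starting from $t_0=0$. Let $t'$ be the first time after $t_{j-1}$ at which $y=y_j$ or $\mu=\mu_j$. This happens before $T$: while $y\leq y_j$ and $\mu\geq\mu_j$, both $x$ and $L=2x\mu$ are bounded away from zero.

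On $[t_{j-1},t']$, thin $R$ to $\mu_j$. Apply \eqref{eq:knap} to the last term of \eqref{eq:v}, with $\psi(X,Y)=X-Y$ and $\nu=k_j$. By (C1),
\[
dv\leq dy+\bigl(\alpha_jv-(1-d_j)Z\bigr)\,d\sigma .
\]
Hence $Z^{\alpha_j}(v-\bar v_j(y))$ is nonincreasing, and $v\leq\bar v_j(y)$.

Next, $\ip{R'}{a-2b}\leq2Z\mu_jg_j$ by (C1), so \eqref{eq:x} gives $x\geq\bar x_j(y)$. By \eqref{eq:slope} and (C2), $x+y/2\geq x_j+y_j/2$. Therefore
\[
\mu=\lambda\bigl((x+y/2)^2-y^2/4\bigr)\geq\lambda x_j(x_j+y_j)>\mu_j
\]
on $[t_{j-1},t']$. Thus $y(t')=y_j$, and $v(t')\leq\bar v_j(y_j)\leq v_j$.
\end{proof}

\subsection*{The free moves achieve too little}

We now bound $r$. Free moves raise $r$ most efficiently when they take literals of high degree, but a literal taken before time $t_1$ cannot be taken again later. We use a fifth binomial moment to keep account of this supply. Let $\tau(s)=\tau_j$ for $t_{j-1}<s\leq t_j$.

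\begin{lemma}\label{lem:r}
For $t_1\leq t\leq t_5$,
\[
\frac{r(t)}{Z(t)}\leq.25-.068\,(\sigma(t)-\sigma_1)+\int_{t_1}^t\frac{\tau\,dU}{Z}.
\]
\end{lemma}

\begin{proof}
Split $r(t)=r_{\rm old}+r_{\rm new}$ according to whether the mass entered the deficit before or after $t_1$. Let $R'$ be $R(t_1)$ thinned to $\mu_1=3$. Note that $\sigma_5-\sigma_1<.36$.

\emph{The supply.} Put $\varphi(a,b)=b\binom a5$ and $G=\int_{t_1}^t\mu^{-6}\ip{d\Phi}{\varphi}$. We have
\[
a\varphi(a-1,b)+b\varphi(a,b-1)-(a+b)\varphi(a,b)=-6\varphi(a,b),
\]
and $a+b\geq6$ wherever $\varphi\neq0$. By \eqref{eq:dec} we may sum \eqref{eq:N} against $\varphi$, which gives
\[
d\ip N\varphi\leq-6\ip N\varphi\,(d\kappa+dh)-\ip{d\Phi}\varphi .
\]
By \eqref{eq:change}, $\mu^{-6}\ip N\varphi$ therefore falls by at least $G$ on $[t_1,t]$. It stays nonnegative, so $G$ is at most its value at $t_1$. By \eqref{eq:dec} and \eqref{eq:thin},
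\begin{equation}\label{eq:G}
G\leq\frac{Z_1}{60}-3^{-6}\ip{R'}\varphi .
\end{equation}

\emph{New moves.} Consider mass of type $(a,b)$ entering at a time $s\in(t_{j-1},t_j]$, where $t_1<s\leq t$. Write $\mu=\mu(s)\geq\mu_j\geq1$ and $\Delta=\sigma(t)-\sigma(s)<.36$. The mass contributes to $r$ only if $a,b\geq1$. By \eqref{eq:mom}, its contribution to $r(t)/Z(t)$ per unit is then at most
\[
\frac b{\mu Z(s)}\,f(a),\qquad\text{where}\quad f(a)=\frac a\mu\exp\Bigl(\Delta\Bigl(1-\frac{a-1}{2\mu}\Bigr)\Bigr).
\]
For $a\geq2\mu+1$ we have $f(a)\leq a/\mu$. On $[0,2\mu+1]$ the function $f$ is increasing, because $\Delta(2\mu+1)<2\mu$. Hence
\[
f(a)\leq\max\Bigl\{\frac a\mu,\ 2+\frac1\mu\Bigr\}\leq\tau_j+\frac{3Z(s)}{2Z_1}\binom a5\mu^{-5}.
\]
For the last inequality, apply (C3) to a binomial variable with parameters $a$ and $\mu_j/\mu$, take expectations, and use $Z(s)\geq Z_j$. Integrating against $d\Phi$ gives
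\begin{equation}\label{eq:new}
\frac{r_{\rm new}}{Z(t)}\leq\int_{t_1}^t\frac{\tau\,dU}{Z}+\frac{3G}{2Z_1}.
\end{equation}

\emph{Old moves.} Now let $\Delta=\sigma(t)-\sigma_1$. By \eqref{eq:mom} and \eqref{eq:thin},
\[
r_{\rm old}=\tfrac19\bigl\langle R',\,ab\,(1-\Delta/6)^{a+b-2}\bigr\rangle\leq\tfrac19\bigl\langle R',\,ab\,e^{-\Delta(a+b-2)/6}\bigr\rangle .
\]
Since $Z(t)=Z_1e^{-\Delta}$, this and \eqref{eq:G} give
\begin{equation}\label{eq:old}
\frac{r_{\rm old}}{Z(t)}+\frac{3G}{2Z_1}\leq M(\Delta):=\frac1{40}+\frac{\ip{R'}{b\,\psi_\Delta(a,b-1)}}{3Z_1},
\end{equation}
where
\[
\psi_\Delta(X,Y)=\frac X3\,e^{\Delta(7-X-Y)/6}-\frac1{162}\binom X5 .
\]
The function $M$ is convex, so it suffices to bound it at $0$ and $.36$. We use \eqref{eq:knap}, with $X,Y$ of mean 3 and $v(t_1)/Z_1\leq v_1/Z_1<.10551$.

For $\Delta=0$ take $\nu=1.963$. Then $\psi_0>\nu$ only for $X=7,8,9$. These contribute about $.00520$, $.00290$ and $.00070$ to $\E(\psi_0-\nu)^+$, which is less than $.0089$. So
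\[
M(0)\leq.025+1.963\cdot.10551+2\cdot.0089<.25 .
\]

For $\Delta=.36$ take $\nu=1.764$. Then $\psi_\Delta>\nu$ only for $X=5,6,7,8,9$, with $Y$ at most $0,2,3,2,0$ respectively. These five groups contribute about $.000547$, $.003239$, $.002572$, $.000685$ and $.000016$, with total less than $.0071$. So
\[
M(.36)\leq.025+1.764\cdot.10551+2\cdot.0071<.2254<.25-.068\cdot.36 .
\]
Thus $M(\Delta)\leq.25-.068\Delta$ on $[0,.36]$. Adding \eqref{eq:new} and \eqref{eq:old} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Suppose that the theorem is false, and take the functions given by Proposition~\ref{prop}. On $[t_1,t_5]$ put
\[
W(t)=.75+.068\,(\sigma(t)-\sigma_1)-\int_{t_1}^t\frac{\tau\,dU}Z .
\]
Lemma~\ref{lem:r} says that $Z-r\geq ZW$. So \eqref{eq:U} gives
\begin{equation}\label{eq:last}
0\leq dU\leq(1-\lambda yZW)\,dy,
\end{equation}
and therefore
\[
dW\geq(.068+\tau W)\,d\sigma-\tau\,dy/Z .
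\]
It follows that $Z^{\tau_j}(W-\bar W_j(y))$ is nondecreasing on $[t_{j-1},t_j]$. Since $W(t_1)=W_1$, induction and (C4) give $W\geq\bar W_j(y)$ on this interval, for $j=2,\dots,5$.

By (C4) and continuity, $\lambda yZ\bar W_5(y)>1$ on some interval $[y_5-\eta,y_5]$ with $\eta>0$. By Lemma~\ref{lem:mu}, $y$ crosses this interval before time $T$. The integral of the right side of \eqref{eq:last} over the crossing is negative, a contradiction.
\end{proof}

\subsection*{Checking the constants}

For (C1), let
\[
\ell(q)=\E(X-q)^+=\mu_j-q+\sum_{a<q}(q-a)\Pr(X=a).
\]
The two expectations are $\E\,\ell(2Y)$ and $\E\,\ell(Y+k_j)$. Since $\ell$ is decreasing, the terms with $Y\geq8$ contribute at most $\ell(8+k_j)\Pr(Y\geq8)<10^{-6}$ to either.

For (C2) and (C4), let $I_j(\beta)=\int_{y_{j-1}}^{y_j}e^{-2.88\beta y^2}dy$. With $\alpha=\alpha_j$ and $\tau=\tau_j$, the linear equations give
\begin{align*}
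\bar v_j(y_j)&=Z_j^{-\alpha}\Bigl[Z_{j-1}^{\alpha}v_{j-1}+I_j(\alpha)-\frac{1-d_j}{1+\alpha}\bigl(Z_{j-1}^{1+\alpha}-Z_j^{1+\alpha}\bigr)\Bigr],\\
\bar W_j(y_j)&=Z_j^{-\tau}\Bigl[Z_{j-1}^{\tau}\Bigl(W_{j-1}+\frac{.068}{\tau}\Bigr)-\tau I_j(\tau-1)\Bigr]-\frac{.068}{\tau}.
\end{align*}
Four terms of the Taylor series give $I_1$ to within $10^{-7}$. For $j\geq2$, Simpson's rule on three points has error below $4\cdot10^{-7}$. This is because the intervals have length at most $.065$, and the fourth derivative of the integrand is at most $12(2.88\beta)^2<900$ in absolute value. The results follow, each correct to one unit in its last digit.
\[
\begin{array}{l|ccccc}
j&1&2&3&4&5\\\hline
Z_j&.915578&.847141&.771669&.688494&.645295\\
\E(X-2Y)^+/\mu_j&.13991&.17276&.21932&.28996&.40681\\
\E(X-Y-k_j)^+/\mu_j&.01743&.01332&.02857&.01978&.04755\\
I_j(\alpha_j)&.171630&.058823&.051236&.043833&.020008\\
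\bar v_j(y_j)&.09656&.10028&.09382&.08246&.07651\\
(1-g_j)Z_j-\frac32v_j&.64250&.55031&.46151&.36508&.26782\\
\lambda x_j(x_j+y_j)&3.0212&2.5027&2.0207&1.5242&1.0104\\
I_j(\tau_j-1)&&.053849&.041361&.030211&.008910\\
\bar W_j(y_j)&&.71235&.69473&.69190&.69600
\end{array}
\]
Together with $\lambda y_5Z_5W_5>1.008$, these values establish (C1), (C2) and (C4).

For (C3), the sequence $a/\mu_j-\frac{3Z_j}{2Z_1}\binom a5\mu_j^{-5}$ is concave in $a\geq0$. For $j=2,3,4,5$ it is largest at $a=7,6,5,4$ respectively, where it is at most $2.502$, $2.763$, $3.185$ and $4$. The inequality $2+1/\mu_j\leq\tau_j$ can be read from the first table.

\begin{thebibliography}{99}

\bibitem{Ach} D.~Achlioptas, Lower bounds for random 3-SAT via differential equations, \emph{Theoret. Comput. Sci.} 265 (2001), 159--185.

\bibitem{AS} D.~Achlioptas and G.~B. Sorkin, Optimal myopic algorithms for random 3-SAT, \emph{Proc. 41st FOCS} (2000), 590--600.

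\bibitem{AV} D.~Achlioptas and F.~Vorobyev, The random $k$-SAT threshold, arXiv:2612.21251 (2026).

\bibitem{Alt} F.~Altarelli, Theoretical analysis of optimization problems: some properties of random $k$-SAT and $k$-XORSAT, arXiv:0801.2858 (2008).

\bibitem{BH} G.~Bresler and B.~Huang, The algorithmic phase transition of random $k$-SAT for low degree polynomials, arXiv:2106.02129 (2021).

\bibitem{BFU} A.~Z. Broder, A.~M. Frieze and E.~Upfal, On the satisfiability and maximum satisfiability of random 3-CNF formulas, \emph{Proc. 4th SODA} (1993), 322--330.

\bibitem{FS} A.~Frieze and S.~Suen, Analysis of two simple heuristics on a random instance of $k$-SAT, \emph{J. Algorithms} 20 (1996), 312--355.

\bibitem{HS} M.~Hajiaghayi and G.~B. Sorkin, The satisfiability threshold of random 3-SAT is at least 3.52, arXiv:math/0310193 (2003).

\bibitem{JL} S.~Janson and M.~J. Luczak, A new approach to the giant component problem, \emph{Random Structures Algorithms} 34 (2009), 197--216.

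\bibitem{KKL} A.~C. Kaporis, L.~M. Kirousis and E.~G. Lalas, The probabilistic analysis of a greedy satisfiability algorithm, \emph{Random Structures Algorithms} 28 (2006), 444--480. Preliminary version, with the bound 3.42, in \emph{Proc. ESA} (2002).

\bibitem{MRS} A.~Montanari, F.~Ricci-Tersenghi and G.~Semerjian, Clusters of solutions and replica symmetry breaking in random $k$-satisfiability, \emph{J. Stat. Mech.} (2008), P04004.

\bibitem{Wor} N.~C. Wormald, Differential equations for random processes and random graphs, \emph{Ann. Appl. Probab.} 5 (1995), 1217--1235.

\end{thebibliography}

\end{document}
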